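# Order-Dependent Stability Tests for State-Delayed Systems using Bounded Dynamic Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent designs for state-delayed systems use a bounded dynamic multiplier even when the bound $r$ on the delay derivative exceeds one. The underlying integral quadratic constraint (IQC) does not hold in that range. This paper determines, up to absolute constants, the multiplier gain for which the resulting single-multiplier test nevertheless guarantees exponential stability. For time-invariant systems of order at most $n$ and $r>1$, the necessary and sufficient gain is of order $1+n/(1+\ln^+\frac{1}{r-1})$. Sufficiency follows from a new stability criterion involving Hankel singular values, which also yields a convex state-feedback synthesis condition. Necessity is proved by constructing destabilizing delays. For linear parameter-varying (LPV) systems and $r\ge1$, no finite gain suffices, even with two states and an arbitrarily small positive bound on the parameter rate. The results concern stability and give no $\mathcal L_2$-gain bound.

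## 1 Introduction

A common way to treat a time-varying delay $\tau(t)\in[0,\bar\tau]$ is to regard the difference $v(t)-v(t-\tau(t))$ as a perturbation of a delay-free system [7]. Within the IQC framework [3], Kao and Rantzer [4] proposed weights for this perturbation that grow like $\bar\tau|\omega|$ at low frequencies and level off at high frequencies. These weights are proper and do not penalize bandwidth. Combined with exact-memory controllers, such multipliers lead to convex synthesis conditions [1, 2, 6].

One of these weights has high-frequency gain about $\sqrt{8/(2-r)}$, where $|\dot\tau|\le r$, and is quoted for all $r<2$ [5]. Wu [1] uses it for LPV state feedback at $r=1.2$, $1.5$ and $1.7$. For $r\ge1$, however, the delay operator is unbounded on $L_2$, so no bounded weight gives an IQC. This does not settle whether the test is correct, because a strictly proper system cannot reproduce arbitrary signals around a feedback loop. We therefore ask: *how large must a bounded weight be for the test to guarantee stability of every system of order $n$?*

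Two established approaches cover $r\ge1$. The first bounds the perturbation through $\dot v$. It includes the criterion of Kao and Lincoln [8], the rate-dependent bounds of Fridman and Shaked [9] and Shustin and Fridman [10], and the later results [11, 12]. It amounts to using an improper weight, so its conditions tighten as the bandwidth grows. The second uses peak-to-peak gains [11, 13]. Together with the classical comparison between peak and $\mathcal H_\infty$ gains [14, 15], it shows that a gain proportional to $n$ is enough, but it makes no use of the rate bound. We know of no earlier result on the joint dependence on order and rate.

This paper proves that for linear time-invariant (LTI) systems and $r>1$ the required gain is of order $1+n/(1+\ln^+\frac1{r-1})$. The upper bound improves on the peak-to-peak argument by a factor that is unbounded as $n\to\infty$ and $r\downarrow1$. The lower bound holds for weights of any shape. In particular, the weight used in [1] certifies an unstable LTI system of order 12 at $r=1.5$. For LPV systems of any order $n\ge2$, the required gain is of order $(1-r)^{-1/2}$ for $r<1$ and is infinite for $r\ge1$.

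Several ingredients are known. Differentiating the state equation to obtain further delay inequalities is due to Ariba and Gouaisbaut [16], among others. The signal norm of Section 4 is a generalized Morrey norm [17]. Filters with widely separated poles are a standard way to obtain a large ratio of peak gain to $\mathcal H_\infty$ gain. The new steps are to fit the Morrey weight to a balanced realization, and to construct delays that spread the cost of running backward in time over many passes around the loop.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $|\cdot|_F$ the Frobenius norm. $\mathbf{RH}_\infty$ is the set of stable proper real rational functions, with norm $\|\cdot\|_\infty$. The $L_2$ norm is $\|\cdot\|_2$, and $*$ is convolution. We write $\mathrm{He}\{M\}=M+M^T$, $\mathbf I[k_1,k_2]=\{k_1,\dots,k_2\}$ and $\ln^+=\max\{0,\ln\}$. Entries implied by symmetry are marked $\star$. For $r>1$,
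$$\epsilon:=\min\{1,r-1\},\qquad L:=\ln(1/\epsilon).$$

Section 2 collects preliminary facts, and Section 3 states the problem and the main theorem. Section 4 proves the upper bounds and gives the synthesis condition. Section 5 proves the lower bounds, which Section 6 applies to the multiplier of [1]. Section 7 concludes.

## 2 Preliminaries

For $\bar\tau>0$, let $\mathcal T_{\bar\tau,r}$ be the set of Lipschitz functions $\tau:[0,\infty)\to[0,\bar\tau]$ with $|\dot\tau|\le r$ almost everywhere. We extend $\tau$ by $\tau(0)$ to negative times and put
$$\lambda(t):=t-\tau(t),\qquad (\mathcal S_\tau v)(t):=v(t)-v(\lambda(t)).$$

A scalar weight $\varphi\in\mathbf{RH}_\infty$ defines the multiplier $\mathrm{diag}\{|\varphi|^2I,-I\}$, whose IQC reads $\|\mathcal S_\tau v\|_2\le\|\varphi v\|_2$. If $r\ge1$, then $\lambda$ can equal a constant $t_0$ throughout an interval of length $\bar\tau$. For narrowing pulses of unit height at $t_0$, we get $\|\varphi v\|_2\to0$ while $\|\mathcal S_\tau v\|_2^2\to\bar\tau$. Thus the IQC fails for every such $\varphi$.

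We use two standard results.

**Lemma 1** ([18]). *Let $F(s)=C(sI-A)^{-1}B$.*

1. *$A$ is Hurwitz and $\|F+D\|_\infty<g$ if and only if there is a positive definite quadratic form $V(x)$ such that $\dot V+|Cx+Du|^2-g^2|u|^2$ is negative definite in $(x,u)$, where $\dot x=Ax+Bu$.*
2. *A stable $F$ has a minimal realization whose two Gramians both equal the diagonal matrix of its Hankel singular values. Each of these values is at most $\|F\|_\infty$.*

Let $\Sigma(F)$ be the sum of the Hankel singular values, so that $\Sigma(F)\le\deg F\cdot\|F\|_\infty$. The next lemma contains the classical peak-gain bound [14, 15] and a local form of it.

**Lemma 2.** *Let $F$ be stable and strictly proper, with impulse response $f$. There is a continuous $\mu\ge0$ with $\int_0^\infty\mu=\Sigma(F)$ such that*
$$|f(t)|\le\frac3t\int_{t/3}^{2t/3}\mu(s)\,ds\quad(t>0).\tag{1}$$
*Moreover, $\int_0^\infty|f|\le2\Sigma(F)$.*

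*Proof:* In the realization of Lemma 1(2), let $\mu(s)=\frac12(|Ce^{As}|_F^2+|e^{As}B|_F^2)$. Its integral is the mean of the traces of the two Gramians. For $0\le s\le t$,
$$|f(t)|\le\tfrac12\big(|Ce^{As}|_F^2+|e^{A(t-s)}B|_F^2\big).$$
Exchanging $s$ with $t-s$ and averaging gives $|f(t)|\le\frac12(\mu(s)+\mu(t-s))$. The mean over $s\in[t/3,2t/3]$ is (1). Taking $s=t/2$ and integrating gives the last claim. *Q.E.D.*

## 3 Problem Formulation

Consider the state-delayed system
$$\dot x=A(\rho)x+B(\rho)w,\qquad v=Cx,\qquad w=\mathcal S_\tau v,\tag{2}$$
where $x\in\mathbf R^n$ and $v$ has any dimension. The matrices are continuous on a compact set $\mathcal P$. The parameter satisfies $\rho(t)\in\mathcal P$ and $|\dot\rho|\le\nu$, where $\nu>0$ is fixed. In the LTI case, put $G(s)=C(sI-A)^{-1}B$.

**Definition 1.** System (2) is *robustly stable* if there are $c,\alpha>0$ such that
$$|x(t)|\le ce^{-\alpha t}\max_{[-\bar\tau,0]}|x|\qquad(t\ge0)$$
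for every continuous initial history, every $\tau\in\mathcal T_{\bar\tau,r}$ and every admissible $\rho$.

**Definition 2.** Let $\varphi\in\mathbf{RH}_\infty$ be scalar, and let $x_\psi$ be the state of a minimal realization of $z=\varphi v$. System (2) *passes the test with weight $\varphi$* if there is a positive definite quadratic form $V(x,x_\psi)$ such that
$$\dot V+|z|^2-|w|^2\tag{3}$$
is negative definite in $(x,x_\psi,w)$ for every $\rho\in\mathcal P$.

This is the stability part of the linear matrix inequality in [1, Theorem 1], with one multiplier of the above form and constant decision variables. A constant scaling $X>0$ is absorbed by replacing $(B,C)$ with $(BX^{-1/2},X^{1/2}C)$. For LTI systems, the test says that $A$ is Hurwitz and $\|\varphi G\|_\infty<1$.

As a reference weight we take
$$\varphi_0(s)=\frac{\bar\tau s}{1+\bar\tau s},\qquad \|\varphi_0\|_\infty=1.$$
The signal $\zeta=\varphi_0v$ is realized by $\zeta=v-x_\psi$, $\dot x_\psi=\zeta/\bar\tau$, $x_\psi(0)=0$. Hence
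$$w(t)=\zeta(t)-\zeta(\lambda(t))+\frac1{\bar\tau}\int_{\lambda(t)}^t\zeta(s)\,ds\qquad(t\ge\bar\tau).\tag{4}$$

Let $\kappa(n,r)$ be the infimum of all $k>0$ such that every LTI system of order at most $n$ that passes the test with weight $k\varphi_0$ is robustly stable. Define $\kappa_{\rm LPV}(n,r)$ in the same way for LPV systems.

**Theorem 1.** *The following bounds hold for all $\bar\tau,\nu>0$.*

1. *For $n\ge1$ and $r>1$,*
$$\frac17\Big(1+\frac n{1+L}\Big)\le\kappa(n,r)\le9+\frac{55\,n}{1+L}.\tag{5}$$
2. *For $n\ge1$ and $0\le r\le1$, we have $2\le\kappa(n,r)\le2+\sqrt{1+r}$.*
3. *For $n\ge2$, we have $\kappa_{\rm LPV}(n,r)=\infty$ if $r\ge1$, and*
$$\frac1{17\sqrt{1-r}}\le\kappa_{\rm LPV}(n,r)\le2+\frac1{\sqrt{1-r}}\qquad\text{if }0\le r<1.$$

*The lower bounds hold for weights of any shape. That is, if $\|\varphi\|_\infty$ is below the stated lower bound, then some system in the class passes the test with weight $\varphi$ and is not robustly stable.*

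The main contributions are part 1 and the lower bounds in part 3. The other statements follow from standard arguments and are included for comparison.

**Remark 1.** Fix $k>9$. By (5), the test with weight $k\varphi_0$ is valid for LTI systems of order at most $n$ whenever $r\le1+e^{-55n/(k-9)}$. If $n\ge7k$, it is invalid whenever $r\ge1+e^{1-n/(7k)}$. Thus the test survives beyond $r=1$, by an amount that is exponentially small in the order.

## 4 Order-Dependent Analysis and Control Synthesis

We look for a signal norm between the energy norm, in which the delay is unbounded, and the peak norm, in which the plant gain can grow like $n$. Let $1<r<2$, let $F\ne0$ and $\mu$ be as in Lemma 2, and write $\Sigma=\Sigma(F)$. Define
$$\beta(T)=\exp\Big(-\frac L{2\Sigma}\int_0^{2T/3}\mu\Big),\qquad \|y\|_\beta=\sup_I\frac1{\beta(|I|)}\Big(\frac1{|I|}\int_I|y|^2\Big)^{1/2},$$
where $I$ ranges over bounded intervals of length $|I|>0$. The function $\beta$ is nonincreasing, and $\sqrt\epsilon\le\beta\le1$.

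**Lemma 3.** *For bounded measurable $u$,*
$$\|f*u\|_\beta\le\Big(\sqrt3\,\|F\|_\infty+\frac{3\sqrt2\,\Sigma}L\Big)\|u\|_\beta.\tag{6}$$
*If $y$ is continuous on a nondegenerate compact interval and zero elsewhere, then for all $\tau\in\mathcal T_{\bar\tau,r}$,*
$$\|\dot\lambda\cdot(y\circ\lambda)\|_\beta\le3\|y\|_\beta.\tag{7}$$

*Proof:* Normalize $\|u\|_\beta=1$. By translation invariance it suffices to consider $I=[0,T]$. Let $u_1$ and $u_2$ be the restrictions of $u$ to $[-2T,T]$ and $(-\infty,-2T)$. Since $\beta(3T)\le\beta(T)$,
$$\|f*u_1\|_2\le\|F\|_\infty\sqrt{3T}\,\beta(T).$$
For $t\in I$, inequality (1) and Fubini's theorem give
$$|(f*u_2)(t)|\le\int_{2T}^\infty|f(\theta)|\,|u(t-\theta)|\,d\theta\le\int_{2T/3}^\infty\mu(s)\int_{3s/2}^{3s}\frac3\theta\,|u(t-\theta)|\,d\theta\,ds.$$
By the Cauchy–Schwarz inequality, the inner integral is at most
$$3(3s)^{-1/2}(3s/2)^{1/2}\beta(3s/2)=\tfrac3{\sqrt2}\,\beta(3s/2).$$
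Since $\frac d{ds}\beta(3s/2)=-\frac L{2\Sigma}\mu(s)\beta(3s/2)$, it follows that $|(f*u_2)(t)|\le3\sqrt2\,\Sigma\,\beta(T)/L$. Adding the two contributions proves (6).

Now let $\|y\|_\beta=1$. Shrinking the intervals shows that $|y|\le1$ everywhere. The rate bound $(1-\dot\lambda)^2\le r^2$ gives
$$\dot\lambda^2\le2\dot\lambda+r^2-1\le2\dot\lambda+3\epsilon.$$
For an interval $[t_1,t_2]$ of length $T$, we therefore have
$$\int_{t_1}^{t_2}\dot\lambda^2|y\circ\lambda|^2\le2\int_{\lambda(t_1)}^{\lambda(t_2)}|y|^2+3\epsilon T.$$
The integral on the right is oriented, so the substitution does not require $\lambda$ to be monotone. Since $\lambda(t_2)-\lambda(t_1)\le3T$, that integral is at most $3T\beta(T)^2$. Since $\epsilon\le\beta(T)^2$, the right side is at most $9T\beta(T)^2$. *Q.E.D.*

The lemma yields the new stability criterion, which is case (b) below.

**Theorem 2.** *Let (2) be LTI with $A$ Hurwitz, and let $F=\varphi_0G$. The system is robustly stable in each of the following cases:*

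- *(a) $r\le1$ and $(2+\sqrt{1+r})\|F\|_\infty<1$;*
- *(b) $1<r<2$ and $5\sqrt3\,\|F\|_\infty+15\sqrt2\,\Sigma(F)/L<1$;*
- *(c) $r$ is arbitrary and $6\Sigma(F)<1$.*

*Proof:* If $F=0$, case (c) applies, so in case (b) we may assume $F\neq0$. Let $M=\max_{[-\bar\tau,0]}|x|$. The constants $c$ and $\alpha_0$ below do not depend on the delay or the history. By Gronwall's inequality, $x$, $\dot x$ and $w$ are bounded by $cM$ on $[0,\bar\tau]$.

In cases (a) and (b), put $y=\dot v$ on $[0,\infty)$ and $u=\dot w+w/\bar\tau$ on $[\bar\tau,\infty)$. Here $y$ is continuous, and $w$ is locally Lipschitz for $t\ge\bar\tau$. On that range, almost everywhere,
$$\ddot x=A\dot x+B(u-w/\bar\tau),\qquad\dot w=-w/\bar\tau+u,\qquad y=C\dot x.$$
This system, with state $(\dot x,w)$, is stable and has transfer function $F$ from $u$ to $y$. In case (c), put $y=\zeta$ and $u=w$ on the same ranges. The transfer function is again $F$.

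Extend both signals by zero. In all cases,
$$y=y_0+f*u,\qquad|y_0(t)|\le cMe^{-\alpha_0t},$$
for some $\alpha_0>0$. Also, for almost every $t\ge\bar\tau$,
$$|u(t)|\le|y(t)|+\sigma(t)|y(\lambda(t))|+\frac1{\bar\tau}\int_0^{\bar\tau}|y(t-s)|\,ds.\tag{8}$$
In (a) and (b) this holds with $\sigma=|\dot\lambda|$, because $\dot w=y-\dot\lambda\cdot(y\circ\lambda)$ and $w(t)=\int_{\lambda(t)}^ty$. In (c) it holds with $\sigma=1$, by (4).

In each case we choose a norm $\|\cdot\|$ in which convolution with $f$ has gain at most $\gamma_1$ and the right side of (8) has gain at most $\gamma_2$:

| Case | Norm | $\gamma_1$ | $\gamma_2$ |
|---|---|---|---|
| (a) | $L_2$ | $\Vert F\Vert_\infty$ | $2+\sqrt{1+r}$ |
| (b) | $\Vert\cdot\Vert_\beta$ | $\sqrt3\Vert F\Vert_\infty+3\sqrt2\,\Sigma/L$ | $5$ |
| (c) | supremum | $2\Sigma$ | $3$ |

All three norms are translation invariant and monotone in the pointwise magnitude. By Minkowski's inequality, any convolution therefore has gain at most the $L_1$ norm of its kernel. In particular, the last term of (8) has gain at most one. Row (a) then follows from $\dot\lambda^2\le(1+r)\dot\lambda$ and a change of variables. Rows (b) and (c) follow from Lemmas 3 and 2. The hypothesis in each case is $\gamma_1\gamma_2<1$.

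For small $\alpha\in(0,\alpha_0)$ and any $T>\bar\tau$, let $Y$ and $U$ be the restrictions of $e^{\alpha t}y$ and $e^{\alpha t}u$ to $[0,T]$. Their norms are finite, and
$$\|U\|\le e^{\alpha\bar\tau}\gamma_2\|Y\|,\qquad\|Y\|\le cM+\Big(\gamma_1+\int_0^\infty(e^{\alpha t}-1)|f(t)|\,dt\Big)\|U\|.$$
For sufficiently small $\alpha$, this gives $\|Y\|\le cM$ uniformly in $T$. The formula $w(t)=\int_{\lambda(t)}^ty$, or (4) in case (c), now gives $|w(t)|\le cMe^{-\alpha t}$. Since $A$ is Hurwitz, $x$ decays exponentially with uniform constants. *Q.E.D.*

*Proof of the upper bounds in Theorem 1:* Applying $\varphi_0$ to each of the $n$ states shows that $\deg F\le2n$. An LTI system that passes the test with weight $k\varphi_0$ thus satisfies
$$\|F\|_\infty<1/k,\qquad\Sigma(F)<2n/k.\tag{9}$$
Part 2 follows from Theorem 2(a).

For part 1, let $k=9+55n/(1+L)$. If $L\le43/12$, then $k\ge12n$ and case (c) applies. Otherwise $1<r<2$ and $55/(1+L)>43/L$. Then $k>5\sqrt3+30\sqrt2\,n/L$, and case (b) applies.

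For part 3, let $k=2+(1-r)^{-1/2}$. Since $\dot\lambda\ge1-r$, identity (4) gives, for $\alpha\ge0$,
$$\int_{\bar\tau}^Te^{2\alpha t}|w|^2\,dt\le e^{2\alpha\bar\tau}k^2\int_0^Te^{2\alpha t}|\zeta|^2\,dt.$$
The form (3) is uniformly negative definite on $\mathcal P$. Hence $\dot V+2\alpha V+e^{2\alpha\bar\tau}k^2|\zeta|^2-|w|^2\le0$ for small $\alpha>0$. Multiplying by $e^{2\alpha t}$ and integrating yields
$$e^{2\alpha T}V(T)\le V(0)+\int_0^{\bar\tau}e^{2\alpha t}|w|^2\,dt\le cM^2.$$
This proves robust stability. *Q.E.D.*

We now turn to synthesis. Consider an LTI plant with the exact-memory controller structure of [1, 6]:
$$\begin{aligned}\dot x_p&=A_px_p+A_dx_p(t-\tau(t))+B_pu,\qquad x_p\in\mathbf R^n,\\ \dot x_\psi&=(x_p-x_\psi)/\bar\tau,\qquad u=F_c\begin{bmatrix}x_p\\x_\psi\end{bmatrix}+H_c\,\mathcal S_\tau x_p.\end{aligned}\tag{10}$$
Define
$$A_a=\begin{bmatrix}A_p+A_d&0\\I/\bar\tau&-I/\bar\tau\end{bmatrix},\quad B_{a0}=\begin{bmatrix}-A_d\\0\end{bmatrix},\quad B_{a2}=\begin{bmatrix}B_p\\0\end{bmatrix},\quad C_a=\begin{bmatrix}I&-I\end{bmatrix}.$$

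**Theorem 3.** *Let $r>1$ and $k\ge9+55n/(1+L)$. Suppose that $R>0$, $\hat X>0$, $\hat F$ and $\hat H$ satisfy*
$$\begin{bmatrix}\mathrm{He}\{A_aR+B_{a2}\hat F\}&\star&\star\\(B_{a0}\hat X+B_{a2}\hat H)^T&-\hat X&\star\\kC_aR&0&-\hat X\end{bmatrix}<0.$$
*Then (10) with $F_c=\hat FR^{-1}$ and $H_c=\hat H\hat X^{-1}$ is robustly stable.*

*Proof:* Write the closed loop in the form (2) with $v=\hat X^{-1/2}x_p$. Then $F$ is the transfer function from $w$ to $\hat X^{-1/2}(x_p-x_\psi)$, so $\deg F\le2n$. Apply a congruence with $\mathrm{diag}\{R^{-1},\hat X^{-1/2},\hat X^{-1/2}\}$ and take a Schur complement. By Lemma 1, the closed-loop state matrix is Hurwitz and $\|F\|_\infty<1/k$. Thus (9) holds, and the preceding proof applies. *Q.E.D.*

## 5 Construction of Destabilizing Delays

It is convenient to construct loops closed by $u(t)=v(\lambda(t))$. The next lemma puts them in the form (2).

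**Lemma 4.** *Let $\dot x=A_0(\rho)x+B_0u$, $v=Cx$, and $0<g<1$. Suppose that a positive definite quadratic form $V_0(x)$ makes $\dot V_0+|v|^2-g^2|u|^2$ negative definite in $(x,u)$ for all $\rho\in\mathcal P$. Then the system obtained by setting $u=v-w$ passes the test with every weight satisfying $\|\varphi\|_\infty<1/g-1$.*

*Proof:* Put $k=1/g-1$ and $V_1=(1-g)V_0/g^2$. Since $g^2|v-w|^2\le g|v|^2+\frac{g^2}{1-g}|w|^2$, the form
$$\dot V_1+k^2|v|^2-|w|^2\tag{11}$$
is negative definite in $(x,w)$. By Lemma 1, some positive definite $V_\psi(x_\psi)$ makes $\dot V_\psi+|z|^2-k^2|v|^2$ negative definite in $(x_\psi,v)$. Take $V=V_1+V_\psi$. *Q.E.D.*

Next we build a filter of gain nearly one that amplifies a peak $m$ times in succession. Fix integers $\ell,m\ge1$ and put $N=\ell m$. For an integer $q\ge2$, define the causal kernel
$$h(t)=\sum_{i=1}^Nc_iq^{2i}e^{-q^{2i}t},\qquad c_i=2(-1)^i\ \ (i<N),\qquad c_N=(-1)^N,$$
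and let $\hat h$ be its Laplace transform. The intervals
$$J_i=[-\tfrac12q^{1-2i},\,-q^{-1-2i}],\qquad i\in\mathbf I[1,N],$$
are disjoint and lie in $(-1,0)$. For $p\in\mathbf I[1,m]$, let $\mathcal I_p=\mathbf I[(p-1)\ell+1,p\ell]$. Let $\chi_p$ equal $(-1)^i$ on $J_i$ for $i\in\mathcal I_p$, and zero elsewhere. Finally, set
$$b_0=1,\qquad b_p=h*(\chi_pb_{p-1}).$$

**Lemma 5.** *We have $\|\hat h\|_\infty\le1+2N/q$, and $b_m(0)\to(2\ell)^{m-1}(2\ell-1)$ as $q\to\infty$.*

*Proof:* Given $\omega$, choose $i\in\mathbf I[1,N]$ such that $|\omega|q^{-2i'}\ge q$ for all $i'<i$ and $|\omega|q^{-2i'}\le1/q$ for all $i'>i$. Then $\hat h(j\omega)$ lies within $2N/q$ of
$$\frac{c_i}{1+j\omega q^{-2i}}+\sum_{i'>i}c_{i'}.$$
For $i<N$ the sum equals $-c_i/2$, so this expression has modulus one. For $i=N$ its modulus is at most one.

Let $W_i=[-\frac12q^{-1-2i},0]$. For $t\in W_i$, the distance from $t$ to the right end of $J_i$ lies between $\frac12q^{-1-2i}$ and $q^{-1-2i}$. Its distance to the left end lies between $\frac14q^{1-2i}$ and $\frac12q^{1-2i}$. Consequently, uniformly on $W_i$,
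$$\int_{J_i}q^{2i'}e^{-q^{2i'}(t-s)}\,ds\longrightarrow\begin{cases}1,&i'=i,\\0,&i'\ne i,\end{cases}$$
and so $\int_{J_i}h(t-s)\,ds\to c_i$.

For $i\in\mathcal I_p$ we have $J_i\subset W_{(p-1)\ell}$ and $W_{p\ell}\subset W_i$. Also $\int|h|\le2N$. By induction, $b_p$ converges uniformly on $W_{p\ell}$ to $\prod_{p'\le p}\sum_{i\in\mathcal I_{p'}}|c_i|$. *Q.E.D.*

We place this filter on a fast carrier. A delay with $r>1$ can move back and forth over one carrier period in the past, which turns a single peak into a sustained tone of relative amplitude $\epsilon$. The tone then passes through the filter $m$ times, while the factor $\epsilon$ is lost only once.

**Theorem 4.** *Let $r>1$, $\bar\tau>0$ and $\ell,m\ge1$, and suppose that*
$$\|\varphi\|_\infty<(2\ell-1)\epsilon^{1/m}-1.\tag{12}$$
*Then some LTI system (2) of order $2\ell m$, with scalar $v$, passes the test with weight $\varphi$ and has an unbounded solution for some $\tau\in\mathcal T_{\bar\tau,r}$.*

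*Proof:* **Step 1: the system.** By (12), we can choose $0<g<g_1<1/(1+\|\varphi\|_\infty)$ and $\Gamma>1$ with $\epsilon g^m(2\ell-1)^m>\Gamma$. Using Lemma 5, fix $q$ so large that
$$g\|\hat h\|_\infty<g_1,\qquad2gq^2\ge1,\qquad\Gamma_1:=\epsilon g^mb_m(0)>\Gamma.$$
Let $\omega$ be a large integer multiple of $4\pi q^{2N+1}$. Then $e^{j\omega t}=1$ at all integers and at all endpoints of the $J_i$. Consider
$$\dot\xi_i=(j\omega-q^{2i})\xi_i+u,\qquad v=2g\,\mathrm{Re}\sum_{i=1}^Nc_iq^{2i}\xi_i,\qquad u(t)=v(\lambda(t)),\tag{13}$$
with $\xi_i\in\mathbf C$. This is a real system of order $2N$. Its transfer function from $u$ to $v$ is $g(\hat h(s-j\omega)+\hat h(s+j\omega))$. Since $\hat h$ is strictly proper, the norm of this function is less than $g_1$ for large $\omega$.

Rescaling time changes neither this norm nor the delay rate. By Lemmas 1 and 4, it therefore suffices to destabilize (13) for one value of $\bar\tau$. We take $\bar\tau=\frac32D+2$, where the integer $D\ge10$ is chosen in Step 3, before $\omega$.

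Call a time a *record of level $Z$* if $|v|=Z$ at that time, and $|v|\le Z$ and all $|\xi_i|\le Z$ up to that time. The constant history with $\xi_1=1/(2gc_1q^2)$ and the other $\xi_i$ zero makes time $0$ a record of level one. We prove the following claim.

*From a record of level $Z$, with any current delay value in $[0,\bar\tau]$, the delay can be continued admissibly so that $|v|$ reaches $\Gamma Z$ within time $mD$.*

By linearity and time invariance, assume that the record is at time $0$ and that $Z=1$. Define the envelope
$$a(t)=2ge^{-j\omega t}\sum_ic_iq^{2i}\xi_i(t).$$
Then $v=\mathrm{Re}(ae^{j\omega t})$ and $|a(0)|\ge1$. Choose $t_1\in[2\pi/\omega,4\pi/\omega)$ with $a(0)e^{j\omega t_1}=-j|a(0)|$.

**Step 2: the delay.** We define it in three stages.

*Positioning.* On $[0,D-1]$, let
$$\lambda(t)=\min\{t,\ \lambda(0)+2t,\ t_1\}.$$
Then $\tau(t)=\max\{0,\tau(0)-t,t-t_1\}\in[0,\bar\tau]$ and $|\dot\tau|\le1$. Since $t_1\le1$, we have $\lambda=t_1$ on $[t_*,D-1]$, where $t_*=\frac34D+\frac32$.

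*Tone generation.* On $[D-1,D]$, let
$$\lambda(t)=t_1+\omega^{-1}\arcsin\big(\epsilon\,\chi_1(t-D)\sin\omega t\big).$$
This function is continuous, because $\sin\omega t$ vanishes at the jumps of $\chi_1(t-D)$. It satisfies $|\dot\lambda|\le\epsilon$ and $0\le\lambda\le2$. Hence $|\dot\tau|\le1+\epsilon\le r$ and $\tau\in[D-3,D]$. The stage ends with $\tau(D)=D-t_1$.

*Replay.* This stage covers $[D,mD]$ and is absent if $m=1$. Put $\tau(mD)=D$ and
$$\tau=D+i\pi/\omega\quad\text{on }pD+J_i,\qquad p\in\mathbf I[2,m],\ i\in\mathcal I_p.$$
On each remaining interval, join the prescribed end values by a segment of slope $+1$ followed by one of slope $-1$. This is possible for large $\omega$, because the end values differ by $O(1/\omega)$, while the interval lengths are positive and independent of $\omega$. The lengths are at most $D+1$, so $D-1\le\tau\le\frac32(D+1)\le\bar\tau$. On the joining segments, $\dot\lambda\in\{0,2\}$.

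The resulting delay is admissible, and $\lambda(t)\ge0$ for $t\ge t_*$.

**Step 3: amplification.** Suppose that $|v|<\Gamma$ on $[0,mD]$. Then $|u|\le\Gamma$ there, and (13) gives $|\xi_i|\le\Gamma$. Since
$$\dot a=2ge^{-j\omega t}\sum_ic_iq^{2i}(u-q^{2i}\xi_i),$$
we have $|a|,|\dot a|\le K$ on $[0,mD]$, with $K$ independent of $D$, $\omega$ and the past. The constants in $O(\cdot)$ below have the same independence, except that those in $O_D(\cdot)$ may depend on $D$.

For $t\ge t_*$, variation of constants gives
$$a(t)=g\int_{t_*}^th(t-s)\,2u(s)e^{-j\omega s}\,ds+O(e^{-(t-t_*)}),\tag{14}$$
where
$$2u(s)e^{-j\omega s}=a(\lambda(s))e^{j\omega(\lambda(s)-s)}+\overline{a(\lambda(s))}\,e^{-j\omega(\lambda(s)+s)}.\tag{15}$$
Call a term *oscillatory* on an interval if it equals $e^{jk\omega s}$, with $k$ a nonzero integer, times a function whose magnitude and Lipschitz constant are $O(1)$. Integration by parts shows that such a term contributes $O_D(1/\omega)$ to (14). The range $[t_*,mD]$ splits into a fixed number of intervals of three kinds.

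- Where $\dot\lambda$ is identically $0$ or $2$, both terms of (15) are oscillatory.
- On a replay interval $pD+J_i$, the second term is oscillatory. The first equals $(-1)^ia(s-D)+O(1/\omega)$.
- During tone generation, $a(\lambda)=a(0)+O(1/\omega)$. By the choice of $t_1$,
$$u(s)=|a(0)|\sin\big(\omega(\lambda(s)-t_1)\big)+O(1/\omega)=\epsilon|a(0)|\chi_1(s-D)\sin\omega s+O(1/\omega).$$
Thus (15) equals $-j\epsilon|a(0)|\chi_1(s-D)$, up to an oscillatory term and $O(1/\omega)$.

For $t\in[-1,0]$, put $a_0(t)=-j\epsilon|a(0)|$ and $a_p(t)=a(pD+t)$ for $p\in\mathbf I[1,m]$. In (14) evaluated at $pD+t$, the times $s\le(p-1)D$ contribute $O(e^{-D})$, because $h(t)=O(e^{-t})$. Hence, uniformly on $[-1,0]$,
$$a_p=g\,h*(\chi_pa_{p-1})+O(e^{-D/4})+O_D(1/\omega).$$
Iterating this relation gives
$$a(mD)=-j\epsilon|a(0)|g^mb_m(0)+O(e^{-D/4})+O_D(1/\omega).$$
At some time in $[mD-2\pi/\omega,mD]$ we have $v\ge|a(mD)|-2\pi K/\omega$. Therefore
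$$\max_{[0,mD]}|v|\ge\Gamma_1-O(e^{-D/4})-O_D(1/\omega).$$
Choose first $D$ and then $\omega$ so large that the right side exceeds $\Gamma$. These choices do not depend on the record. We have reached a contradiction, which proves the claim.

**Step 4: iteration.** The first time at which $|v|=\Gamma$ is a record of level $\Gamma$. We stop the delay of Step 2 at that time and apply the claim again. Each cycle lasts at most $mD$. It lasts at least $(\Gamma-1)/(K(1+\omega))$, since $|\dot v|\le K(1+\omega)$ in the normalized cycle. The cycles thus define a delay in $\mathcal T_{\bar\tau,r}$ on $[0,\infty)$, for which $|v|$ reaches $\Gamma^k$ by time $kmD$ for every $k$. *Q.E.D.*

In an LPV system, the parameter can transfer energy from a slow state to a fast one. Two states then suffice.

**Theorem 5.** *Let $0\le r<1$ and $\bar\tau,\nu>0$, and suppose that $\|\varphi\|_\infty<\frac1{11\sqrt{1-r}}-1$. Then some second-order system (2), affine in one parameter $\rho\in[0,1]$, passes the test with weight $\varphi$ and has an unbounded solution for some periodic admissible $\tau$ and $\rho$.*

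*Proof:* Put $\eta=\sqrt{1-r}$ and $g=11\eta$. The hypothesis implies $g<1$. Let $\theta=\Omega\rho$, with $\Omega>0$ chosen at the end, and consider
$$\dot x_1=-(1+\theta)x_1+2\theta x_2,\qquad\dot x_2=-(\eta^2+\theta)x_2+\eta gu,\qquad v=x_1.$$
Direct calculation gives
$$\tfrac d{dt}|x|^2+v^2-g^2u^2=-x_1^2-\eta^2x_2^2-(\eta x_2-gu)^2-2\theta(x_1-x_2)^2.$$
Thus Lemma 4 applies for every $\Omega$, and also after any rescaling of time.

Let $T=2/\eta^2$ and $t_0=\eta^{-2}-1$. Take $\theta\ge0$ smooth and $T$-periodic, with $\theta=0$ on $[0,T-1]$ and $\int_{T-1}^T\theta=1$. Take $\tau$ to be the $T$-periodic triangular wave with slopes $\pm r$ and minimum $\tau(t_0)=t_0$. Then $0\le\tau\le T$, and
$$\lambda(t)=\eta^2(t-t_0)\in[0,1]\qquad\text{on }[t_0,T-1].$$

Close the loop with $u(t)=x_1(\lambda(t))$, starting from a nonnegative history with $x_1(0)>0$. All couplings are nonnegative, so the solution stays nonnegative. On $[t_0,T-1]$ we have $u(t)=e^{-\eta^2(t-t_0)}x_1(0)$. Variation of constants gives
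$$x_2(T-1)\ge e^{-1}(g/\eta)\,x_1(0).$$
On $[T-1,T]$, let $E(t)=\exp\int_{T-1}^t(1+\theta)$. Then $Ex_2$ is nondecreasing, $\frac d{dt}(Ex_1)=2\theta Ex_2$, and $E(T)=e^2$. Hence
$$x_1(T)\ge2e^{-2}x_2(T-1)\ge22e^{-3}x_1(0)>1.09\,x_1(0).$$
The same estimate holds in every period.

Finally, rescale time so that the delay bound $T$ becomes $\bar\tau$. Then choose $\Omega$ so large that $\rho=\theta/\Omega$ satisfies $\rho\le1$ and $|\dot\rho|\le\nu$. *Q.E.D.*

*Proof of the lower bounds in Theorem 1:* First let $\|\varphi\|_\infty<2$, and choose $g>\frac12$ with $g\|\varphi\|_\infty<1$. The scalar system $\dot x=-ax+agw$, $v=x$, passes the test for every $a>0$. For $\omega=a\sqrt{2g-1}$, its characteristic equation
$$j\omega+a(1-g)+age^{-j\omega\tau}=0$$
holds for some constant $\tau\in[0,2\pi/\omega]$. For large $a$ this delay is admissible, so the system is not robustly stable. This proves the lower bound $2$ in every case.

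For part 1, put $\vartheta=n/(1+L)$ and $k=\max\{2,(\vartheta-3)/e-1\}$. If $k>2$, take $m=\lfloor L\rfloor+1$ and $\ell=\lfloor n/(2m)\rfloor$. Then
$$\ell\ge1,\qquad2\ell m\le n,\qquad2\ell-1\ge\vartheta-3,\qquad\epsilon^{1/m}\ge1/e.$$
By Theorem 4 or the scalar example, every weight with $\|\varphi\|_\infty<k$ fails. Since $1+\vartheta\le ek+e+4\le7k$, the lower bound in (5) follows.

For part 3 with $r<1$, Theorem 5 and the scalar example give the bound
$$\max\Big\{2,\ \frac1{11\sqrt{1-r}}-1\Big\}\ge\frac23\cdot\frac1{11\sqrt{1-r}}\ge\frac1{17\sqrt{1-r}}.$$
For $r\ge1$, the class $\mathcal T_{\bar\tau,r}$ contains $\mathcal T_{\bar\tau,r'}$ for every $r'<1$. Letting $r'\uparrow1$ shows that every bounded weight fails. *Q.E.D.*

**Remark 2.** In [1] the delay operator acts on the full state, $\tilde w=\mathcal S_\tau x$, with a scaling $X>0$. The examples above fit that setting with $A_p=A_0$, $A_d=B_0C$ and $X=C^TC+\delta I$. Indeed, $\dot V_1+k^2x^TXx-\tilde w^TX\tilde w$ equals (11) plus $\delta(k^2|x|^2-|\tilde w|^2)$. It is therefore negative definite in $(x,\tilde w)$ for small $\delta>0$, and the proof of Lemma 4 goes through. Allowing parameter-dependent Lyapunov matrices or scalings only enlarges the feasible set, so it does not exclude these examples.

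## 6 Numerical Example

For $r>0.5$, the designs in [1] use the single weight
$$\varphi_2(s)=\sqrt{\frac8{2-r}}\;\frac{\bar\tau^2s^2+\sqrt{12.5}\,\bar\tau s}{\bar\tau^2s^2+\sqrt{6.5+2\sqrt{50}}\,\bar\tau s+\sqrt{50}}+10^{-4}.$$
With $y=\bar\tau^2\omega^2$, the squared modulus of the rational factor is $(y^2+12.5y)/(y^2+6.5y+50)$. This is less than $9/8$, because $y^2-41.5y+450>0$ for all real $y$. Hence
$$\|\varphi_2\|_\infty\le\frac3{\sqrt{2-r}}+10^{-4}.$$

Table 1 compares this bound with (12). In each row, Theorem 4 gives an unstable LTI system of the listed order that passes the test. The first three rates are those used in [1]. The last two rows show the logarithmic growth of the order as $r\downarrow1$.

**Table 1.** Orders at which the weight $\varphi_2$ certifies an unstable LTI system.

| $r$ | Bound on $\Vert\varphi_2\Vert_\infty$ | $(\ell,m)$ | Right side of (12), rounded down | Order |
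|---|---|---|---|---|
| $1.7$ | $5.48$ | $(6,1)$ | $6.70$ | $12$ |
| $1.5$ | $4.25$ | $(6,1)$ | $4.50$ | $12$ |
| $1.2$ | $3.36$ | $(6,2)$ | $3.91$ | $24$ |
| $1+10^{-2}$ | $3.02$ | $(7,4)$ | $3.11$ | $56$ |
| $1+10^{-6}$ | $3.01$ | $(7,12)$ | $3.11$ | $168$ |

By Theorem 5, the same weight certifies an unstable second-order LPV system for every $r\in[0.9995,2)$. For $0.9995\le r<1$, this follows from $\|\varphi_2\|_\infty<3.01$ and $1/(11\sqrt{1-r})-1>3.06$. For $r\ge1$, apply the theorem with a rate sufficiently close to one.

These examples do not contradict the theorems of [1], which assume that the IQC holds. Nor do they show that the particular controllers computed there are destabilizing. They show that feasibility with this weight does not by itself establish stability at those rates.

## 7 Concluding Remarks

A bounded multiplier can give a valid stability test for fast-varying delays even though it gives no IQC. For LTI systems of order at most $n$ and $r>1$, the gain it needs is of order $1+n/(1+\ln^+\frac1{r-1})$, and using a gain of this size keeps exact-memory state-feedback synthesis convex. For the class of LPV systems with at least two states, no bounded weight is valid once $r\ge1$.

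The constants in (5) are far apart, and the exact value of $\kappa(n,r)$ remains open. The LTI examples have widely separated time scales, and the LPV examples depend steeply on the parameter. Smaller gains may therefore suffice when the bandwidth or the parameter sensitivity is bounded as well.
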